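\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\du}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{A robust multigrid V-cycle for the augmented Lagrangian block with Taylor--Hood and other locally stable elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Augmented Lagrangian preconditioners for Stokes and Stokes--Darcy systems require solves with a matrix $A+\gamma B^TQ^{-1}B$. Multigrid theory for this matrix that is uniform in $\gamma$ has been tied to particular elements with discontinuous pressure. We construct a V-cycle of linear cost for Lagrange velocities and any continuous or discontinuous piecewise polynomial pressures of the same cell type that satisfy a local inf-sup condition. This includes Taylor--Hood elements of every fixed order, on parallelepipeds and on simplices having an interior vertex. The meshes are uniform refinements of a Lipschitz polygon or polyhedron. If the number of smoothing steps and the coarsest level exceed fixed thresholds, the cycle contracts uniformly in $\gamma\ge1$ and in the number of levels. No elliptic regularity is assumed. For enclosed flow with the $\mathbb P_2$--$\mathbb P_1$ element, under a mild mesh condition, the prolongation is explicit and the smoother consists of vertex-star solves and one scalar relaxation per triangle. On planar meshes with two-colorable triangles, vertex-star relaxation alone is shown not to be robust in $\gamma$.
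\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Consider a linear system with the coefficient matrix
\begin{equation}\label{eq:sys}
\mathcal A=\begin{bmatrix}A_{11}&A_{12}&0\\-A_{12}^T&A_{22}&B^T\\0&B&0\end{bmatrix},
\end{equation}
obtained from a mixed finite element discretization of the Stokes--Darcy problem. The blocks $A_{11}$ and $A_{22}$ are symmetric positive definite (SPD), and the trailing two-by-two block is a discrete Stokes operator. The augmented Lagrangian approach replaces $A_{22}$ with
\begin{equation}\label{eq:aug}
A_\gamma=A_{22}+\gamma B^TQ^{-1}B,
\end{equation}
where $Q$ is usually a diagonal approximation of the pressure mass matrix $M_p$. A large $\gamma$ accelerates the outer Krylov iteration but makes $A_\gamma$ nearly singular. Beik and Benzi \cite{BB22,BB23} report that incomplete Cholesky factors of $A_\gamma$ suffer superlinear fill-in. In \cite{BB23} they bypass this block by an inner iteration on a stabilized Stokes system. The inner iteration counts still grow under mesh refinement, and they leave multilevel inner solvers for future work.

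The standard multigrid method for $A_\gamma$ is due to Sch\"oberl \cite{Sch}, who analyzed the $\mathbb P_2$--$\mathbb P_0$ element. Benzi and Olshanskii \cite{BO} brought it into augmented Lagrangian preconditioning. It needs a smoother whose patches generate $\Ker(B)$, and a prolongation that maps the coarse kernel into the fine one; see also the abstract theory in \cite{LWXZ}. These ingredients have since been found for piecewise constant pressures in three dimensions \cite{FMW}, for Scott--Vogelius elements \cite{LWC,FMSW}, for $H(\dv)$-conforming methods \cite{HKXZ}, and for quadrilateral and hexahedral elements \cite{SSW}. In all these cases the pressure is discontinuous. As noted in \cite{SSW}, the method is so dependent on the element that much of the later work uses factorizations or block triangular approximations instead.

To our knowledge there is no corresponding convergence theorem for Taylor--Hood elements, whose pressure is continuous. Nor do we know of a $\gamma$-uniform V-cycle bound, with the same number of smoothing steps on all levels, when the discrete kernels are not nested. Robust W-cycles are available for the indefinite mixed formulation \cite{BLS}. The question here concerns the SPD matrix $A_\gamma$ itself.

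In this paper we prove such a V-cycle bound under a local inf-sup condition, which we verify for Taylor--Hood elements. The construction uses local velocities that carry a unit of discrete divergence from one pressure unknown to another. In these terms $B$ behaves like the incidence matrix of a graph. The prolongation becomes a flow on this graph, and the smoother has to capture its short cycles.

Several ideas come from earlier work. The local inf-sup condition is a form of Stenberg's macroelement condition \cite{Ste}. Tangential edge bubbles are a standard tool for Taylor--Hood elements \cite{Bof,MSW,DST}. Cycles were used to describe discretely divergence-free fields in \cite{AHP}, and separate relaxation on kernel generators is Hiptmair's device \cite{Hip}. Expanding the error operator of a nonnested V-cycle over the levels is the starting point of Brenner's additive theory \cite{Bre}. The main new step is Lemma~\ref{lem:smooth}, which shows, uniformly in $\gamma$, that a velocity with small patch residuals is smooth on the scale of the mesh.

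Section~\ref{sec2} describes the method and proves the convergence theorem. Section~\ref{sec3} treats Taylor--Hood elements, and Section~\ref{sec4} contains concluding remarks.

\medskip
\noindent\textbf{Notations.}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm, and $\|\cdot\|_D$ for the norm on $D\subset\Omega$. The star $\omega_x$ of a vertex $x$ is the union of the cells containing $x$. The nodal (multi)linear hat function is $\lambda_x$, and the open star is $\{\lambda_x>0\}$. The $m$th coordinate vector is $e_m$, and $t_+=\max(t,0)$. Constants $c,C>0$ may depend on the domain, the initial mesh, the element, the form $a$ and the constants in the hypotheses. They never depend on the level, on $\gamma$, or on the number of smoothing steps. Further dependence is shown by a subscript, and $\asymp$ denotes a two-sided bound with such constants.

\section{Main results}\label{sec2}

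Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedral domain with a conforming initial mesh of simplices or of parallelepipeds. Let $\Gamma\neq\partial\Omega$ be a possibly empty union of closed boundary facets. In \eqref{eq:sys}, $\Omega$ is the free flow region and $\Gamma$ is the interface. Let $V$ consist of the fields in $H^1(\Omega)^d$ that vanish on the remaining boundary facets, and let
\[
a(u,v)=\int_\Omega \mathbb C\nabla u:\nabla v+\int_\Gamma Gu\cdot v
\]
be symmetric and coercive on $V$, with coefficients constant on the cells and facets of the initial mesh. This covers the viscous term together with the Beavers--Joseph--Saffman term. We put $\|v\|_a=a(v,v)^{1/2}$.

For $j\ge0$ let $\mathcal T_j$ be the result of $j+2$ regular refinements, each of which halves all edges. The family is assumed shape regular, and its mesh size is comparable to $h_j=2^{-j}$. Let $V_j\subset V$ be the Lagrange space of a fixed degree. Let $M_j$ be the space of all continuous, or of all discontinuous, piecewise polynomials of a fixed degree. Both spaces are of type $\mathbb P$ on simplices and of type $\mathbb Q$ on parallelepipeds.

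We use the Bernstein basis $\{\phi_m\}$ of $M_j$, which for degree at most one is the nodal basis. It is a nonnegative, $L^2$-stable partition of unity, and each $\phi_m$ is supported in a star. Write $q_m$ for the coefficients of $q\in M_j$ and set
\[
\mu_m=\int_\Omega\phi_m,\qquad Q_j={\rm diag}(\mu_m),\qquad (q,r)_j=\sum_m\mu_mq_mr_m,\qquad (B_jv)_m=(\dv v,\phi_m).
\]
For $v\in V$, let $d_jv\in M_j$ have the coefficient vector $Q_j^{-1}B_jv$, so that
\begin{equation}\label{eq:d}
(d_jv,r)_j=(\dv v,r),\qquad r\in M_j .
\end{equation}
The matrix \eqref{eq:aug} with $Q=Q_j$ represents on $V_j$ the form
\[
a_j(u,v)=a(u,v)+\gamma\,(d_ju,d_jv)_j,\qquad \en{v}_j=a_j(v,v)^{1/2}.
\]
Throughout, $\gamma\ge1$. Other choices of $Q$ are covered by Remark~\ref{rm:Q}. Our assumption on the element is the following.

\begin{itemize}
\item[(L)] If $D$ is the union of two cells of $\mathcal T_j$ with a common facet, then
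\[
\min_{t\in\mathbb R}\|q-t\|_D\le C\sup_v\frac{(\dv v,q)}{\|\nabla v\|},\qquad q\in M_j,
\]
where $v$ ranges over the fields in $V_j\cap H_0^1(\Omega)^d$ supported within distance $Ch_j$ of $D$.
\end{itemize}

Suppose that $\phi_m$ and $\phi_n$ have supports at distance $O(h_j)$. Applying (L) along a chain of cells bounds $|q_m-q_n|$ by $Ch_j^{-d/2}$ times a supremum of the same kind. By the Hahn--Banach theorem there is a \emph{flux function} $\psi_{mn}\in V_j$, supported within distance $Ch_j$ of $\supp\phi_m$, such that
\begin{equation}\label{eq:flux}
B_j\psi_{mn}=e_m-e_n,\qquad \|\nabla\psi_{mn}\|+h_j^{-1}\|\psi_{mn}\|\le Ch_j^{-d/2}.
\end{equation}
We take $\psi_{mm}=0$. If $\supp\phi_m$ is within $O(h_j)$ of $\Gamma$, there is also a function $\psi_{m\infty}$ satisfying \eqref{eq:flux} with $e_\infty=0$. Indeed, after two refinements some nearby vertex $y$ lies in the relative interior of an initial facet of $\Gamma$. Scale the product of $\lambda_y$ with the normal to have unit net flux, and move its discrete divergence to $m$ by flux functions.

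We now define the prolongation. The Bernstein functions of level $j-1$ are $\Phi_n=\sum_mt_{mn}\phi_m$, with $t_{mn}\ge0$ and $\sum_nt_{mn}=1$. For each coarse index $n$ choose a fine index $\hat n$ with $t_{\hat nn}>0$. For $u\in V$ put
\begin{equation}\label{eq:prol}
S_ju=\sum_{m,n}t_{mn}\,\mu_m\big((d_ju)_m-(d_{j-1}u)_n\big)\psi_{m\hat n},\qquad
P_j=(I-S_j)|_{V_{j-1}}.
\end{equation}
For fixed $n$ the coefficients in this sum add up to $(\dv u,\Phi_n)-(d_{j-1}u)_n\int\Phi_n=0$. Hence
\begin{equation}\label{eq:comm}
d_jS_ju=d_ju-d_{j-1}u,\qquad\text{and}\qquad d_jP_jw=d_{j-1}w\quad(w\in V_{j-1}).
\end{equation}
We denote by $P_j^*:V_j\to V_{j-1}$ the adjoint of $P_j$ with respect to $a_{j-1}$ and $a_j$.

A \emph{patch family} consists, on each level, of subspaces $V_{j,\alpha}\subset V_j$ supported in sets of diameter at most $Ch_j$. We require that at most $C$ of these sets meet any cell, and that every nodal basis function of $V_j$ lies in some $V_{j,\alpha}$. Let $T_{j,\alpha}$ be the $a_j$-orthogonal projection of $V_j$ onto $V_{j,\alpha}$. Since $Q_j$ is diagonal, each patch is $a_j$-orthogonal to all but boundedly many others. We can therefore fix $\tau>0$, independent of $j$ and $\gamma$, such that $T_j=\tau\sum_\alpha T_{j,\alpha}$ has its spectrum in $[0,1]$. The error operator of $\nu$ damped block Jacobi steps is $K_j=(I-T_j)^\nu$. The V-cycle with an exact solve on level $j_*$ has the error operators
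\begin{equation}\label{eq:V}
E_{j_*}=0,\qquad E_j=K_j\big(I-P_j(I-E_{j-1})P_j^*\big)K_j\quad(j>j_*).
\end{equation}

We use a local and a global version of the usual kernel condition on the patches.
\begin{itemize}
\item[(K)] There is $H_0>0$ with the following property for every $L$. Each $z\in V_j$ with $B_jz=0$, whose support has diameter $H\le\min(Lh_j,H_0)$, is a sum of fields $z_\alpha\in V_{j,\alpha}\cap\Ker(B_j)$ supported within distance $CH$ of $\supp z$, with $\sum_\alpha\|z_\alpha\|_a^2\le C_L\|z\|_a^2$.
\item[(K$'$)] On every level, $V_j\cap\Ker(B_j)=\sum_\alpha\big(V_{j,\alpha}\cap\Ker(B_j)\big)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume {\rm(L)}.
\begin{enumerate}
\item[(i)] There is a constant $\rho$ such that the spaces of all fields in $V_j$ supported within distance $\rho h_j$ of a vertex form a patch family satisfying {\rm(K)}. This family also satisfies {\rm(K$'$)} if $\Omega$ is simply connected and $\Gamma$ is connected or empty.
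\item[(ii)] For every patch family satisfying {\rm(K)} and every $\delta\in(0,1)$ there are $\nu_0$ and $j_0$ such that
\[
\en{E_Jv}_J\le\delta\,\en{v}_J\qquad\text{for all } v\in V_J,\quad \gamma\ge1,\quad \nu\ge\nu_0,\quad J\ge j_*\ge j_0 .
\]
If {\rm(K$'$)} holds as well, one can take $j_0=0$.
\end{enumerate}
\end{theorem}

We will use a simple geometric fact. At each point some hat function of level $l$ is at least $2^{-d}$, and the hat functions have Lipschitz constant at most $C/h_l$. Thus a subset of $\overline\Omega$ of sufficiently small diameter $H\ge ch_j$ lies in the open star of a vertex $X$ of some level $l\le j$ with $h_l\asymp H$. If the subset meets $\Gamma$, then $X\in\Gamma$. We decrease $H_0$ whenever this is needed.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\mathcal K$ be the cell complex $\mathcal T_j$, together with a cone over $\Gamma$ with apex $\infty$ if $\Gamma\neq\emptyset$. For each vertex $x$ choose a pressure index $m(x)$ with $x\in\supp\phi_{m(x)}$, and put $m(\infty)=\infty$. For each pressure index $m$ choose a vertex $x_m\in\supp\phi_m$. Orient the edges of $\mathcal K$. Let $\Psi$ be the linear map on real $1$-chains that sends the edge with boundary $[x]-[y]$ to $\psi_{m(x)m(y)}$. By \eqref{eq:flux}, $\Psi$ maps cycles into $\Ker(B_j)$.

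Let $\varphi$ be a nodal basis function of $V_j$. The entries of $B_j\varphi$ sum to zero if $\varphi$ vanishes on $\Gamma$. So there is a $1$-chain $F\varphi$, using only $\infty$ and vertices within $Ch_j$ of $\supp\varphi$, such that
\[
\partial F\varphi=\sum_m(B_j\varphi)_m\big([x_m]-[\infty]\big).
\]
Its coefficients can be taken bounded by $C\max_m|(B_j\varphi)_m|$. By \eqref{eq:flux}, the field
\[
N\varphi=\varphi-\sum_m(B_j\varphi)_m\,\psi_{m\,m(x_m)}-\Psi F\varphi
\]
lies in $\Ker(B_j)$. Choose $\rho$ so that each $\varphi$, each $N\varphi$, and each $\Psi\partial f$ with $f$ a $2$-cell of $\mathcal K$, belongs to one patch.

Extend $F$ linearly. If $z=\sum_\varphi z_\varphi\varphi$ and $B_jz=0$, then
\begin{equation}\label{eq:zsplit}
z=\sum_\varphi z_\varphi N\varphi+\Psi Fz,\qquad \partial Fz=0 .
\end{equation}
For $z$ as in (K), the part of the cycle $Fz$ in $\overline\Omega$ lies in the open star of a vertex $X$ of a level $l$ with $h_l\asymp H$. Let $\mathcal K_X$ consist of the fine cells in $\omega_X$ and, if $X\in\Gamma$, the cone over the level $l$ facets of $\Gamma$ containing $X$. This complex contains $Fz$. It is contractible, because $\omega_X$ and the union of those facets are star-shaped about $X$. Hence $Fz=\sum_f\chi_f\,\partial f$ with $2$-cells $f$ of $\mathcal K_X$.

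The complex $\mathcal K_X$ has at most $C_L$ cells, so only finitely many incidence matrices occur. We can thus bound the Euclidean norm of $\chi$ by $C_L$ times that of $Fz$. The coefficients of $Fz$ are at most $C_Lh_j^{d/2}\|z\|_a$. Substituting in \eqref{eq:zsplit} and using \eqref{eq:flux} gives (K).

Under the additional assumptions $\mathcal K$ is simply connected. Then every cycle bounds, and \eqref{eq:zsplit} gives (K$'$).
\end{proof}

The proof of part (ii) requires four lemmas. We measure the patch residuals of $u\in V_j$ by
\[
\sigma_j(u)^2=\sum_\alpha\en{T_{j,\alpha}u}_j^2=\tau^{-1}a_j(T_ju,u).
\]
For any $v_\alpha\in V_{j,\alpha}$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\Big|a_j\Big(u,\sum_\alpha v_\alpha\Big)\Big|\le\sigma_j(u)\Big(\sum_\alpha\en{v_\alpha}_j^2\Big)^{1/2}.
\end{equation}
Expansion in the nodal basis splits any $v\in V_j$ into $v_\alpha\in V_{j,\alpha}$ with
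\begin{equation}\label{eq:nodal}
\sum_\alpha\en{v_\alpha}_j^2\le C\gamma h_j^{-2}\|v\|^2 .
\end{equation}
For a vector $g$ indexed by the pressure unknowns, put $\|g\|_*^2=g^TQ_j^{-1}g$.

\begin{lemma}\label{lem:local}
Assume {\rm(L)} and {\rm(K)}, and let $H_0$ be sufficiently small.
\begin{enumerate}
\item[(a)] Let a set $D\subset\overline\Omega$ of diameter $H\le H_0$ contain $\supp\phi_m$ whenever $g_m\ne0$. Suppose that $\sum_mg_m=0$ or that $D$ meets $\Gamma$. Then there is $y\in V_j$, supported within $CH$ of $D$, with
\[
B_jy=g,\qquad \|y\|_a+H^{-1}\|y\|\le C\|g\|_*.
\]
Without a condition on supports, $B_jy=g$ has a solution with $\|y\|_a\le C\|g\|_*$ whenever $\sum_mg_m=0$ or $\Gamma\ne\emptyset$.
\item[(b)] Each $v\in V_j$ whose support has diameter $H\le\min(Lh_j,H_0)$ is a sum of fields $v_\alpha\in V_{j,\alpha}$, supported within $CH$ of $\supp v$, with $\sum_\alpha\en{v_\alpha}_j^2\le C_L\en{v}_j^2$.
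\end{enumerate}
\end{lemma}

\begin{proof}
(a) Using dual basis functions supported on single cells, choose $\tilde g\in L^2(D)$ with $(\tilde g,\phi_m)=g_m$ for all $m$ and $\|\tilde g\|\le C\|g\|_*$. Then $\int\tilde g=\sum_mg_m$. Let $\omega_X\supset D$ be a star of size comparable to $H$, as above. There is $u\in V$, supported in $\omega_X$, with $\dv u=\tilde g$ and $\|\nabla u\|\le C\|\tilde g\|$. To obtain it, match the integrals of $\tilde g$ over the cells of $\omega_X$ by normal facet bubbles, using a facet of $\Gamma$ if $\int\tilde g\ne0$. Then apply the bounded right inverse of the divergence on each cell \cite{BBF}.

Let $u_h\in V_j$ be the Scott--Zhang interpolant of $u$ \cite{SZ}. With the hat functions of level $j$,
\[
u-u_h=\sum_x\lambda_x(u-u_h),\qquad \sum_x\big\|\nabla\big(\lambda_x(u-u_h)\big)\big\|^2\le C\|\nabla u\|^2 .
\]
The vector $B_j(\lambda_x(u-u_h))$ is supported near $x$, and its entries sum to zero unless $x\in\Gamma$. By \eqref{eq:flux} it equals $B_jy_x$ for a local combination $y_x$ of flux functions with $\|\nabla y_x\|\le C\|\nabla(\lambda_x(u-u_h))\|$. Take $y=u_h+\sum_xy_x$. The $L^2$ bound is Poincar\'e's inequality. The same argument with $\Omega$ in place of $\omega_X$ proves the last assertion.

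(b) Apply (a) with $g=B_jv$. Split $v-y\in\Ker(B_j)$ by (K), and split $y$ by \eqref{eq:nodal}. The latter contributes at most $C\gamma h_j^{-2}\|y\|^2\le C_L\gamma\|B_jv\|_*^2\le C_L\en{v}_j^2$.
\end{proof}

Let $M_j^\circ$ be the mean-zero subspace of $M_j$ if $\Gamma=\emptyset$, and $M_j^\circ=M_j$ otherwise. Note that $d_jV\subset M_j^\circ$. For a velocity $v$, let $v^i$ be the difference of its $L^2$ projections onto $V_i$ and $V_{i-1}$, where $V_{-1}=\{0\}$. Define $q^i$ for a pressure $q$ in the same way from the spaces $M_i^\circ$. Put $|v|_i=h_i^{-1}\|v^i\|$ and $|q|_i=\|q^i\|$. For finite element functions of any level,
\begin{equation}\label{eq:BPX}
\|v\|_a^2\asymp\sum_i|v|_i^2,\qquad \|q\|^2=\sum_i|q|_i^2 .
\end{equation}
The first relation is the standard multilevel norm equivalence, which requires no elliptic regularity \cite{BY,Osw}. For a number $\varepsilon\in(0,1/8]$, fixed in the next lemma, and a velocity or pressure $x$, define
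\[
[x]_k^2=\sum_i4^{-\varepsilon(k-i)_+}|x|_i^2,\qquad
\du{x}_k^2=\sum_i4^{\varepsilon(k-i)_+}|x|_i^2 .
\]
Thus $[x]_k$ measures the roughness of $x$ on scales $h_k$ and below, and $\du{\cdot}_k$ is the dual norm. From \eqref{eq:BPX},
\begin{equation}\label{eq:elem}
[u]_k\le C\,2^{-\varepsilon(k-i)_+}\|u\|_a\quad(u\in V_i),\qquad
\du{v}_k\le C\big(\|v\|_a+h_k^{-1}\|v\|\big).
\end{equation}

We also use the oscillation $\osc_l(g)^2=\sum_x\min_{t\in\mathbb R}\|g-t\|_{\omega_x}^2$, summed over the vertices of level $l$. The $L^2$ distance from $g$ to $M_l$ is at most $C\osc_l(g)$. If $g$ is a piecewise polynomial of bounded degree on $\mathcal T_i$, and $l\ge i$, then
\begin{equation}\label{eq:SCS}
\osc_l(g)\le C\,2^{-(l-i)/2}\|g\|,\qquad
|(g,\partial_bv_{b'})|\le C\,2^{-(l-i)/2}\|g\|\,h_l^{-1}\|v\|\quad(v\in V_l),
\end{equation}
for all $1\le b,b'\le d$. For the first bound, use Poincar\'e's inequality on the stars contained in one cell of $\mathcal T_i$. The other stars cover a fraction $O(2^{i-l})$ of each such cell. For the second, integrate by parts on the cells of $\mathcal T_i$ and use inverse and trace inequalities.

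Finally, introduce the mixed form
\[
\mathcal B_j\big((v,q),(w,r)\big)=a(v,w)+(\dv w,q)+(\dv v,r)-\gamma^{-1}(q,r)_j .
\]
The following lemma is a discrete form of \v Sne\u\i berg's perturbation argument \cite{Sne}. It takes the place of a regularity assumption.

\begin{lemma}\label{lem:weight}
There is $\varepsilon\in(0,1/8]$ such that, for all $k$ and for finite element functions of any level,
\begin{equation}\label{eq:cont}
|a(u,v)|\le C[u]_k\du{v}_k,\qquad
|(\dv u,q)|\le C[u]_k\du{q}_k,\qquad
|(\dv u,q)|\le C\du{u}_k[q]_k ,
\end{equation}
and, for all $(v,q)\in V_j\times M_j^\circ$,
\begin{equation}\label{eq:stab}
\du{v}_j+\du{q}_j\le C\sup_{(w,r)\in V_j\times M_j^\circ}\frac{\mathcal B_j((v,q),(w,r))}{[w]_j+[r]_j}.
\end{equation}
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:decay}
\begin{gathered}
|a(u^i,v^l)|\le C2^{-|i-l|/2}|u|_i|v|_l,\qquad
|(\dv u^i,q^l)|\le C2^{-|i-l|/2}|u|_i|q|_l,\\
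|(q^i,r^l)_j|\le C2^{-|i-l|/2}|q|_i|r|_l\quad(i,l\le j).
\end{gathered}
\end{equation}
The first bound follows from the second inequality in \eqref{eq:SCS}. For the term on $\Gamma$, with $i\le l$, use $\|u^i\|_{L^2(\Gamma)}\le C|u|_i$ and $\|v^l\|_{L^2(\Gamma)}\le Ch_l^{1/2}|v|_l$. The same inequality in \eqref{eq:SCS} gives the second bound for $i\ge l$. For $i<l$, use $q^l\perp M_{l-1}$ and the first inequality in \eqref{eq:SCS}. For the third bound let $i<l$, so that $(q^i,r^l)=0$. The contributions of a cell of $\mathcal T_j$ to $(q,r)_j$ and $(q,r)$ agree when $q$ is constant on the cell. Hence $|(q^i,r^l)_j|\le C(h_j/h_i)\|q^i\|\|r^l\|$. The case $i=l$ is immediate.

The weights $2^{\varepsilon(k-i)_+}$ and $2^{\varepsilon(k-l)_+}$ differ by a factor of at most $2^{|i-l|/8}$. So \eqref{eq:decay} and Young's convolution inequality give \eqref{eq:cont}.

Represent $\mathcal B_j$ by a block matrix $\mathsf B$ in the orthogonal decomposition into levels, with the norms $|\cdot|_i$. By Lemma~\ref{lem:local}(a) the pair $(V_j,M_j^\circ)$ is uniformly inf-sup stable. The standard stability theorem for saddle point problems with a bounded positive semidefinite penalty \cite{BBF}, together with \eqref{eq:BPX}, gives $\|\mathsf B^{-1}\|_2\le C$. Let $\Lambda$ be the block diagonal matrix with entries $2^{\varepsilon(j-i)}$. By \eqref{eq:decay},
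\[
\|\Lambda\mathsf B\Lambda^{-1}-\mathsf B\|_2\le C\sum_{t\ge1}(2^{\varepsilon t}-1)2^{-t/2}\le C\varepsilon .
\]
For small $\varepsilon$ it follows that $\|\Lambda x\|_2\le C\|\Lambda\mathsf Bx\|_2$ for all $x$, which is \eqref{eq:stab}.
\end{proof}

The next lemma bounds the mismatch between the energies on two consecutive levels.

\begin{lemma}\label{lem:two}
For $j\ge1$ and $u\in V_j$,
\[
\|u-P_j^*u\|_a\le C[u]_j,\qquad
\Big|\en{u}_j^2-\en{P_j^*u}_{j-1}^2\Big|\le C\big([u]_j^2+\sigma_j(u)^2\big).
\]
\end{lemma}

\begin{proof}
The number $(d_{j-1}u)_n$ is the mean of the numbers $(d_ju)_m$ with weights $t_{mn}\mu_m$. Therefore
\[
\Theta:=(d_ju,d_ju)_j-(d_{j-1}u,d_{j-1}u)_{j-1}
=\sum_{m,n}t_{mn}\mu_m\big((d_ju)_m-(d_{j-1}u)_n\big)^2 .
\]
By Jensen's inequality, the sum over $m$ is at most $\int\Phi_n(\dv u-t)^2$ for every $t\in\mathbb R$. So $\Theta\le C\osc_{j-1}(\dv u)^2$. Applying \eqref{eq:SCS} to each $\dv u^i$ with $i<j$ gives $\Theta\le C[u]_j^2$. From \eqref{eq:flux}, \eqref{eq:prol} and \eqref{eq:elem} we get, for all $u\in V_j$,
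\begin{equation}\label{eq:S}
\du{S_ju}_j\le Ch_j^{-1}\|S_ju\|\le C\Theta^{1/2}\le C[u]_j .
\end{equation}
By \eqref{eq:d} and \eqref{eq:comm}, $(d_ju,d_jS_ju)_j=\Theta$. Hence \eqref{eq:CS}, \eqref{eq:nodal}, \eqref{eq:cont} and \eqref{eq:S} yield
\[
\gamma\Theta=a_j(u,S_ju)-a(u,S_ju)\le C\sigma_j(u)(\gamma\Theta)^{1/2}+C[u]_j^2 ,
\]
and so
\begin{equation}\label{eq:Theta}
0\le\gamma\Theta\le C\big(\sigma_j(u)^2+[u]_j^2\big).
\end{equation}

Put $e=u-P_j^*u$ and $\pi=\gamma d_{j-1}e$. For $w\in V_{j-1}$, relations \eqref{eq:d} and \eqref{eq:comm} give
\[
(d_ju,d_jP_jw)_j=(\dv u,d_{j-1}w)=(d_{j-1}u,d_{j-1}w)_{j-1}.
\]
It follows that $a_{j-1}(e,w)=a(u,S_jw)$. Now $e-u^j\in V_{j-1}$, and for $(w,r)\in V_{j-1}\times M_{j-1}^\circ$,
\[
\mathcal B_{j-1}\big((e-u^j,\pi),(w,r)\big)=a(u,S_jw)-a(u^j,w)-(\dv u^j,r).
\]
Since $\du{u^j}_j=|u|_j\le[u]_j$, the right-hand side is at most $C[u]_j([w]_j+[r]_j)$ by \eqref{eq:cont} and \eqref{eq:S}. The weighted norms with indices $j$ and $j-1$ are equivalent, so \eqref{eq:stab} gives
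\[
\du{e}_j+\du{\pi}_j\le C[u]_j .
\]
This implies the first assertion. Moreover,
\[
\en{u}_j^2-\en{P_j^*u}_{j-1}^2=\gamma\Theta+a_{j-1}(e,2u-e)
=\gamma\Theta+a(e,2u-e)+\big(\dv(2u-e),\pi\big).
\]
The last two terms are $O([u]_j^2)$ by \eqref{eq:cont}, and \eqref{eq:Theta} completes the proof.
\end{proof}

\begin{lemma}\label{lem:smooth}
There is $k_0$ such that, for $s\ge1$, $j-s\ge k_0$ and $u\in V_j$,
\begin{equation}\label{eq:smooth}
[u]_j\le C_s\,\sigma_j(u)+C\,2^{-\varepsilon s/2}\,[u]_{j-s}.
\end{equation}
If {\rm(K$'$)} holds, then $[u]_j\le C_s\sigma_j(u)$ for $j-s<k_0$.
\end{lemma}

\begin{proof}
Put $k=j-s$, $H=h_k$ and $\beta=2^{-\varepsilon s}$. We choose $k_0$ so that the sets of diameter $O(H)$ below are small enough for Lemma~\ref{lem:local}.

Take a linear functional $f$ on $V_j$ with $f(u)=[u]_j$ and $|f(w)|\le[w]_j$ for all $w$. Define $v\in V_j$ by $a_j(v,\cdot)=f$, and set $q=\gamma d_jv$. Then $\mathcal B_j((v,q),(w,r))=f(w)$, so $\du{v}_j+\du{q}_j\le C$ by \eqref{eq:stab}. Write $v=\bar v+\tilde v$ and $q=\bar q+\tilde q$, where $\bar v$ and $\bar q$ are the $L^2$ projections onto $V_k$ and $M_k^\circ$. The definitions of the norms give
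\begin{equation}\label{eq:parts}
\du{\bar v}_k+\du{\bar q}_k+H^{-1}\|\tilde v\|\le C\beta,\qquad \|\tilde v\|_a+\|\tilde q\|\le C .
\end{equation}
We will write $v$ as a sum of local fields and a small remainder, keeping control of $\gamma$ times the divergence of each term.

\emph{Localization.} Let $\lambda_X$ be the hat functions of level $k$, and put $\lambda_{X,m}=(\lambda_X,\phi_m)/\mu_m$. Let $I_j$ denote nodal interpolation in $V_j$. Define
\[
w_X=I_j(\lambda_X\tilde v),\qquad
t_X=\frac{(\tilde q,\lambda_X)}{(1,\lambda_X)},\qquad
q_X=\sum_m\lambda_{X,m}(\tilde q_m-t_X)\phi_m .
\]
These functions are supported within $CH$ of $X$. We have $\sum_Xw_X=\tilde v$ and $\int q_X=0$. By \eqref{eq:parts}, $\sum_X(\|w_X\|_a^2+\|q_X\|^2)\le C$.

If $\theta$ is a combination of the $\lambda_X$ and $i>k$, then $q^i\perp M_{i-1}$ and \eqref{eq:SCS} give
\[
|(q^i,\theta)|\le C2^{-(i-k)/2}|q|_i\|\theta\|\le C2^{-(i-k)/2}2^{-\varepsilon(j-i)}\|\theta\| .
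\]
Summing over $i$ shows that $|(\tilde q,\theta)|\le C\beta\|\theta\|$. Taking $\theta=\sum_Xt_X\lambda_X$, we obtain
\begin{equation}\label{eq:tX}
\sum_XH^dt_X^2\le C\beta^2 .
\end{equation}

The remainder $p=\tilde q-\sum_Xq_X$ has the coefficients $\sum_X\lambda_{X,m}t_X$, so $\|p\|\le C\beta$. If $r\in M_l$ with $l\le k$, then $(\tilde q,r)=0$. Since each $q_X$ has mean zero,
\[
|(p,r)|=\Big|\sum_X(q_X,r)\Big|\le C\osc_k(r)\le C2^{-(k-l)/2}\|r\| .
\]
Combining the two bounds gives $|p|_l^2\le C\beta\,2^{-(k-l)/2}$ for $l\le k$. As $\varepsilon\le1/8$, it follows that
\begin{equation}\label{eq:p}
\du{p}_k\le C\beta^{1/2}.
\end{equation}

\emph{Correction of the divergence.} Consider the vectors $g_X=B_jw_X-\gamma^{-1}Q_jq_X$. On $\supp\phi_m$ we have $|\lambda_X-\lambda_{X,m}|\le Ch_j/H$. An inverse inequality therefore gives
\[
\big|(\dv w_X,\phi_m)-\lambda_{X,m}(\dv\tilde v,\phi_m)\big|\le C\mu_m^{1/2}H^{-1}\|\tilde v\|_{\supp\phi_m}.
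\]
Also $(\dv\tilde v,\phi_m)=\gamma^{-1}\mu_mq_m-(\dv\bar v,\phi_m)$. Up to the error just bounded, the $m$th entry of $g_X$ is thus
\[
\lambda_{X,m}\big(\gamma^{-1}\mu_m(\bar q_m+t_X)-(\dv\bar v,\phi_m)\big).
\]
Each $m$ occurs for boundedly many $X$. So \eqref{eq:parts}, \eqref{eq:tX} and $\gamma\ge1$ imply $\sum_X\|g_X\|_*^2\le C\beta^2$.

The entries of $g_X$ sum to $\int\dv w_X$, which vanishes unless $X\in\Gamma$. Lemma~\ref{lem:local}(a) provides fields $y_X$, supported within $CH$ of $X$, such that
\begin{equation}\label{eq:y}
B_jy_X=g_X,\qquad\sum_X\big(\|y_X\|_a^2+H^{-2}\|y_X\|^2\big)\le C\beta^2 .
\end{equation}
The fields $v_X=w_X-y_X$ satisfy $\gamma d_jv_X=q_X$. Consequently $\sum_X\en{v_X}_j^2\le C$.

\emph{Conclusion.} Split each $v_X$ by Lemma~\ref{lem:local}(b) with $L=C2^s$. Every patch is used by boundedly many $X$, so \eqref{eq:CS} gives $|a_j(u,\sum_Xv_X)|\le C_s\sigma_j(u)$. The remainder $v'=v-\sum_Xv_X$ satisfies
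\[
v'=\bar v+\sum_Xy_X,\qquad \gamma d_jv'=\bar q+p .
\]
By \eqref{eq:elem}, \eqref{eq:parts}, \eqref{eq:p} and \eqref{eq:y}, we have $\du{v'}_k+\du{\bar q+p}_k\le C\beta^{1/2}$. Hence \eqref{eq:cont} gives
\[
|a_j(u,v')|=|a(u,v')+(\dv u,\bar q+p)|\le C\beta^{1/2}[u]_k .
\]
Since $[u]_j=a_j(u,v)$, this proves \eqref{eq:smooth}.

Finally, assume (K$'$). On the finitely many levels $j<k_0+s$, every kernel element splits into patch kernel elements with a constant $C_s$. The proof of Lemma~\ref{lem:local}(b), with the global statement in part (a), then applies to every field in $V_j$. Applying it to $u$ and using \eqref{eq:CS} gives $[u]_j\le C\en{u}_j\le C_s\sigma_j(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $v_J=v$. For $j=J,\dots,j_*+1$ define
\[
u_j=K_jv_j,\qquad v_{j-1}=P_j^*u_j,\qquad
\Delta_j^2=\en{v_j}_j^2-\en{u_j}_j^2,\qquad \eta_j=[u_j]_j .
\]
Put $\Delta_{j_*}=\en{v_{j_*}}_{j_*}$ and $\eta_{j_*}=0$. Let $\Delta$ and $\eta$ be the Euclidean norms of the sequences $(\Delta_j)$ and $(\eta_j)$. Expanding \eqref{eq:V} gives
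\begin{equation}\label{eq:id}
a_J(E_Jv,v)=\sum_{j>j_*}\Big(\en{u_j}_j^2-\en{P_j^*u_j}_{j-1}^2\Big)=\en{v}_J^2-\Delta^2 .
\end{equation}
For $t\in[0,1]$, both $2\nu t(1-t)^{2\nu}$ and $(1-(1-t)^\nu)^2$ are at most $1-(1-t)^{2\nu}$. Applying this to the spectrum of $T_j$ gives
\begin{equation}\label{eq:diss}
\sigma_j(u_j)^2\le\frac{\Delta_j^2}{2\nu\tau},\qquad \|v_j-u_j\|_a\le\Delta_j .
\end{equation}
By \eqref{eq:id} and Lemma~\ref{lem:two},
\begin{equation}\label{eq:E}
|a_J(E_Jv,v)|\le C\big(\eta^2+\nu^{-1}\Delta^2\big).
\end{equation}

It remains to show that $\eta$ is small compared with $\Delta$. Write
\[
u_j=v_{j_*}+\sum_{j_*<i\le j}(u_i-v_{i-1})+\sum_{j_*<i<j}(v_i-u_i).
\]
The terms with index $i$ lie in $V_i$. By Lemma~\ref{lem:two} and \eqref{eq:diss}, their $a$-norms are at most $C(\eta_i+\Delta_i)$. So \eqref{eq:elem} gives
\[
[u_j]_{j-s}\le C\sum_{j_*\le i\le j}2^{-\varepsilon(j-s-i)_+}(\eta_i+\Delta_i).
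\]
The convolution kernel on the right has sum at most $Cs$. Take $j_0=k_0+s$, or $j_0=0$ if (K$'$) holds. Lemma~\ref{lem:smooth}, \eqref{eq:diss} and Young's inequality yield
\[
\eta\le C_s\nu^{-1/2}\Delta+Cs\,2^{-\varepsilon s/2}(\eta+\Delta).
\]
Choose first $s$ and then $\nu_0$ so large that the right-hand side of \eqref{eq:E} is at most $\frac\delta2\Delta^2$ for $\nu\ge\nu_0$. Then \eqref{eq:id} gives $\Delta^2\le2\en{v}_J^2$, and so $|a_J(E_Jv,v)|\le\delta\en{v}_J^2$. Since $E_J$ is self-adjoint with respect to $a_J$, the theorem follows.
\end{proof}

\begin{remark}\label{rm:Q}
Let $c_1Q_J\preccurlyeq Q\preccurlyeq c_2Q_J$ in the positive semidefinite order, with $c_1\le1\le c_2$. This holds with mesh-independent constants for $Q=M_p$, and for the choice $Q={\rm diag}(M_p)$ made in \cite{BB23}. Under the hypotheses of Theorem~\ref{thm:main}(ii), one V-cycle is an SPD preconditioner for \eqref{eq:aug} with condition number at most
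\[
\frac{c_2}{c_1}\cdot\frac{1+\delta}{1-\delta}.
\]
\end{remark}

\begin{remark}
For the two-grid preconditioner, $j_*=J-1\ge j_0$, a single smoothing step suffices. By \eqref{eq:id},
\[
a_J((I-E_J)v,v)=\Delta_J^2+\en{P_J^*K_Jv}_{J-1}^2.
\]
We have $\tau\sigma_J(v)^2\le\Delta_J^2\le2\nu\tau\sigma_J(v)^2$ and $\en{v-K_Jv}_J\le\Delta_J$. Also $P_J$ is uniformly bounded, by \eqref{eq:comm} and \eqref{eq:S}. For each fixed $\nu\ge1$ the displayed form is therefore uniformly equivalent to $\sigma_J(v)^2+\en{P_J^*v}_{J-1}^2$. By the theorem with $\nu=\nu_0$, the latter is uniformly equivalent to $\en{v}_J^2$.
\end{remark}

We close the section with the cost of the method. The matrix $A_\gamma$ is applied through its factors $A_{22}$, $B$ and $Q_j^{-1}$. Only the patch matrices, which have bounded size, and the matrix on level $j_*$ are formed. The prolongation is sparse and does not depend on $\gamma$. Flux functions can be computed from local problems of bounded size. For fixed $\nu$ and $j_*$, one cycle thus takes $O(\dim V_J)$ operations. In exact arithmetic, the preconditioned conjugate gradient method then reduces the $A_\gamma$-norm of the error by any fixed factor in $O(\dim V_J)$ operations, uniformly in $\gamma\ge1$.

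\section{Taylor--Hood elements}\label{sec3}

Condition (L) holds for $\mathbb P_d$--$\mathbb P_0$, as one sees by testing with a normal facet bubble. So Theorem~\ref{thm:main} gives a V-cycle bound for the element of \cite{Sch}. We now verify (L) for continuous pressures. The simplicial case is the classical edge bubble argument \cite{Bof}.

\begin{proposition}\label{prop:TH}
Let $\kappa\ge2$. Condition {\rm(L)} holds for the Taylor--Hood pair $\mathbb P_\kappa$--$\mathbb P_{\kappa-1}$ if every simplex of the initial mesh has a vertex in the interior of $\Omega$. It holds for the Taylor--Hood pair $\mathbb Q_\kappa$--$\mathbb Q_{\kappa-1}$ on parallelepipeds without further conditions.
\end{proposition}

\begin{proof}
Since the pressure is continuous, it suffices to bound $h_j\|\nabla q\|$ on each cell by a local supremum.

In the simplicial case, a child cannot lie in the facet opposite an interior vertex of its parent. So every cell of every level has an interior vertex $x$. For the neighbors $y$ of $x$ put $t_y=y-x$, and let
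\[
v=-\sum_y\lambda_x\lambda_y\,(t_y\cdot\nabla q)\,t_y .
\]
The derivative $t_y\cdot\nabla q$ is continuous across the facets containing the edge $xy$, and $\lambda_x\lambda_y$ vanishes on all other facets. Hence $v\in V_j\cap H_0^1(\Omega)^d$. Integration by parts and shape regularity give
\[
(\dv v,q)=\sum_y\int\lambda_x\lambda_y(t_y\cdot\nabla q)^2\ge ch_j^2\|\nabla q\|_{\omega_x}^2,\qquad
\|\nabla v\|\le Ch_j\|\nabla q\|_{\omega_x}.
\]

For parallelepipeds we work on the parent of the given cell. By an affine Piola map and finite dimensionality, it is enough to consider $[-1,1]^d$ divided into $2^d$ cubes. We must show that $q$ is constant if $(v,\nabla q)=0$ for all velocities vanishing on the boundary.

In one dimension, let a continuous piecewise $\mathbb P_{\kappa-1}$ function $g$ be orthogonal to all continuous piecewise $\mathbb P_\kappa$ functions $\zeta$ with $\zeta(\pm1)=0$. Testing with bubbles shows that on each half $g$ is a multiple of the transplanted derivative $L_\kappa'$ of the Legendre polynomial. Since $L_\kappa'(\pm1)\ne0$, the function $g$ is determined by $g(0)$ and is even. Testing with the hat function and using $\int_{-1}^1(1+t)L_\kappa'(t)\,dt=2$ gives $g=0$.

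Now take $v$ with the single nonzero component $v_1=b(x_1)\prod_{i\ge2}\zeta_i(x_i)$. Here $b$ has degree at most $\kappa$ on one half of $[-1,1]$, vanishes at the endpoints of that half, and is zero elsewhere. The one-dimensional result gives $\int b\,\partial_1q\,dx_1=0$ for all such $b$, and so $\partial_1q=0$. The other derivatives vanish in the same way.
\end{proof}

For the rest of the section we consider $\mathbb P_2$--$\mathbb P_1$ with $\Gamma=\emptyset$. The pressure indices are then the vertices. For an edge $xy$ not contained in $\partial\Omega$, integration by parts shows that
\begin{equation}\label{eq:bubble}
\psi_{xy}=\frac{\lambda_x\lambda_y}{\int_\Omega\lambda_x\lambda_y}\,(y-x)
\qquad\text{satisfies}\qquad(\dv\psi_{xy},q)=q(x)-q(y).
\end{equation}
It is therefore a flux function. For a boundary edge we use $\psi_{xz}+\psi_{zy}$, where $z$ is an interior vertex of a cell containing the edge. Choosing $\hat n=n$ in \eqref{eq:prol} gives the explicit prolongation
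\begin{equation}\label{eq:explicit}
P_ju=u-\frac12\sum_m\sum_n\mu_m\big((d_ju)(m)-(d_{j-1}u)(n)\big)\psi_{mn},
\end{equation}
where $m$ runs over the midpoints of the coarse edges and $n$ over the two endpoints of the edge of $m$.

Let $V_{j,x}$ be the usual vertex-star space, spanned by the nodal basis functions of $V_j$ at $x$ and on the edges at $x$. For a triangle $f=xyz$ of the mesh with no edge in $\partial\Omega$, put
\[
c_f=\psi_{xy}+\psi_{yz}+\psi_{zx}\in\Ker(B_j).
\]
Triangles are cells when $d=2$ and faces when $d=3$.

\begin{theorem}\label{thm:TH}
Consider $\mathbb P_2$--$\mathbb P_1$ with $\Gamma=\emptyset$. Suppose that every simplex of the initial mesh, of any dimension, whose vertices all lie on $\partial\Omega$ is contained in $\partial\Omega$. Then the spaces $V_{j,x}$ and the one-dimensional spaces ${\rm span}\{c_f\}$ form a patch family satisfying {\rm(K)}, and also {\rm(K$'$)} if $\Omega$ is simply connected. Hence Theorem~{\rm\ref{thm:main}(ii)} applies to this smoother with the prolongation \eqref{eq:explicit}.
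\end{theorem}

\begin{proof}
The mesh condition says that each simplex meets $\partial\Omega$ in a single face or not at all. It is therefore inherited by subdivisions. It implies that every cell, and every edge or facet not contained in $\partial\Omega$, has an interior vertex. In particular (L) holds.

Every nodal basis function $\varphi$ lies in $V_{j,x}$ for an interior vertex $x$. Let $F\varphi$ be the $1$-chain on the edges at $x$ with boundary $\sum_y(B_j\varphi)_y[y]$. Let $\Psi$ map edges to the functions \eqref{eq:bubble}. Then $N\varphi=\varphi-\Psi F\varphi$ lies in $V_{j,x}\cap\Ker(B_j)$, and \eqref{eq:zsplit} holds. As in the proof of Theorem~\ref{thm:main}(i), it remains to write the cycle $Fz$ as a combination of boundaries of triangles with at most one boundary vertex, all within $CH$ of $\supp z$. The bound in (K) then follows because only finitely many incidence matrices occur.

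Let $b$ be a boundary vertex. The cells at $b$ are connected through common facets containing $b$, and each such facet has an interior vertex. So any two interior neighbors of $b$ are joined by a path of interior vertices, each edge of which spans a triangle with $b$. The coefficients of $Fz$ on the edges leaving $b$ sum to zero. Subtracting boundaries of these triangles therefore removes those edges. Doing so for every $b$ leaves a cycle in the subcomplex $\mathcal T_j^\circ$ spanned by the interior vertices.

Since $\Omega$ is Lipschitz, for $H\le H_0$ this cycle lies in a contractible open subset of $\Omega$ of diameter at most $CH$, and it bounds there. The map
\[
\xi\mapsto\frac{\sum_{x\notin\partial\Omega}\lambda_x(\xi)\,x}{\sum_{x\notin\partial\Omega}\lambda_x(\xi)}
\]
is well defined on $\Omega$ by the mesh condition. It retracts $\Omega$ onto $\mathcal T_j^\circ$ and moves points by at most $Ch_j$. Hence the cycle bounds in the part of $\mathcal T_j^\circ$ within $CH$ of $\supp z$, which proves (K). If $\Omega$ is simply connected, the same argument applies to every cycle and gives (K$'$).
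\end{proof}

The mesh condition holds for any mesh after one barycentric subdivision. Our last result shows that the fields $c_f$ cannot in general be omitted from the kernel decomposition.

\begin{proposition}\label{prop:neg}
Consider $\mathbb P_2$--$\mathbb P_1$ with $d=2$ and $\Gamma=\emptyset$. Suppose that the triangles of $\mathcal T_j$ can be colored black and white so that triangles with a common edge have different colors. Then no field $c_f$ belongs to $\sum_x(V_{j,x}\cap\Ker(B_j))$. On this fixed mesh, the smallest eigenvalue of the vertex-star operator $\sum_xT_{j,x}$ is $O(\gamma^{-1})$ as $\gamma\to\infty$.
\end{proposition}

\begin{proof}
Orient the edges counterclockwise around black triangles and clockwise around white ones. For a vertex $x$, let $p_x\in M_j$ equal $1$ at the heads of the edges leaving $x$, $-1$ at the tails of the edges entering $x$, and $0$ at all other vertices.

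Let $x\to y$ be an interior edge with opposite vertices $z$ and $z'$. At $(x,y,z,z')$, the function $p_x$ takes the values $(0,1,-1,-1)$ and $p_y$ takes the values $(-1,0,1,1)$. So $p_x-p_y=1-3(\lambda_z+\lambda_{z'})$ on the two triangles $D=xyz$ and $D'=xyz'$. Furthermore,
\[
\int\lambda_x\lambda_y\nabla(\lambda_z+\lambda_{z'})=\tfrac1{12}\big(|D|\,\nabla\lambda_z|_D+|D'|\,\nabla\lambda_{z'}|_{D'}\big)=0,
\]
since the two vectors in parentheses are opposite normals of length $|y-x|/2$. Thus $(\dv\varphi,p_x)=(\dv\varphi,p_y)$ for both nodal basis functions $\varphi$ of the edge $xy$. Consequently there is a linear functional $\ell$ on $V_j$ such that
\[
\ell(v)=(\dv v,p_x)\qquad\text{for all vertices $x$ and all } v\in V_{j,x}.
\]
It vanishes on every $V_{j,x}\cap\Ker(B_j)$. By \eqref{eq:bubble}, $\ell(\psi_{xy})=-1$ for each interior edge $x\to y$. Every triangle is cyclically oriented, so $|\ell(c_f)|=3$. This proves the first assertion.

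If $c_f=\sum_xv_x$ with $v_x\in V_{j,x}$, then $3=|\sum_x(\dv v_x,p_x)|\le C_j(\sum_x\|B_jv_x\|_*^2)^{1/2}$. Hence $\sum_x\en{v_x}_j^2\ge c_j\gamma$. The minimum of the left-hand side over all such splittings equals $a_j((\sum_xT_{j,x})^{-1}c_f,c_f)$. Since $\en{c_f}_j$ does not depend on $\gamma$, the second assertion follows.
\end{proof}

A square cut by both diagonals has such a coloring and satisfies the hypotheses of Theorem~\ref{thm:TH}. Regular refinement preserves the coloring: the corner children keep the color of their parent, and the middle child takes the other one.

\section{Conclusions}\label{sec4}

Under a local inf-sup condition, the augmented Lagrangian block on uniformly refined meshes admits a V-cycle of linear cost that converges uniformly in the mesh size and in $\gamma\ge1$. The cycle needs a sufficiently large fixed number of smoothing steps and, for general topology, a sufficiently fine coarsest mesh. Neither a discontinuous pressure nor an exact discrete de Rham complex is required. For enclosed flow with $\mathbb P_2$--$\mathbb P_1$ elements, on the meshes of Theorem~\ref{thm:TH}, it suffices to add one scalar relaxation per triangle to the vertex-star smoother and to correct the prolongation by tangential edge bubbles.

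The proof does not give a practical value of $\nu_0$, and we report no numerical experiments. The constants may depend on the polynomial degree and on the coefficients of $a$. The analysis concerns the symmetric block, so robustness with respect to convection, as sought in \cite{BO,FMW}, remains open for this method.

\end{document}
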